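# UNAVOIDABLE SPLITTING OF STATIONARY SOLUTIONS AND THE MAXIMUM DEGREE OF COMPLEMENTARITY MAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a stationary point of a $C^2$ nonlinear program at which $k\ge1$ inequality constraints are active with zero multiplier. Kojima proved that, if the active gradients are independent, strong stability holds exactly when $2^k$ Jacobian determinants have a common nonzero sign. We determine how much of the uniqueness survives without the common sign. Put
$$\beta_k=\binom{k-1}{\lfloor (k-1)/2\rfloor}.$$
Assume that the piecewise linear approximation of the Kuhn-Tucker system has only the trivial zero, as it does when the determinants are nonzero. Then some arbitrarily small perturbation leaves at most $\beta_k$ stationary solutions nearby, all strongly stable. A quadratic program shows that $\beta_k$ cannot be lowered.

The upper bound rests on a result about an arbitrary real $k\times k$ matrix: its linear complementarity problem has at most $\beta_k$ solutions for a nonempty open set of right-hand sides. It follows that the largest absolute degree of an $R_0$-matrix of order $k$ is exactly $\beta_k$. The proof uses the hard Lefschetz theorem for simplicial polytopes.

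AMS(MOS) Subject Classification - 90C31, 90C33, 52B05

Key Words - Nonlinear Program, Strong Stability, Degree, Linear Complementarity Problem, Face Ring

## SIGNIFICANCE AND EXPLANATION

An unstable solution of an optimization model may break into several solutions when the data change slightly. One may try to choose the change so that the new solutions are stable and as few as possible. Under a condition on the linearized model, we find exactly how many may have to be accepted. The answer depends only on the number of constraints that are binding but have zero price.

## 1. INTRODUCTION.

For a $C^2$ map $f=(f_0,\dots,f_m):R^n\to R^{1+m}$, consider the program

$$\text{P1}(f)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)=0\ \ (1\le i\le \ell),\quad f_j(x)\le0\ \ (\ell<j\le m).$$

Write $t^+=\max\{t,0\}$ and $t^-=\min\{t,0\}$, componentwise for vectors. Kojima [5] expresses the Kuhn-Tucker conditions as $F(x,y)=0$, where

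$$F(x,y)=\begin{bmatrix}\nabla f_0(x)+\sum_{i=1}^{\ell}y_i\nabla f_i(x)+\sum_{j>\ell}y_j^+\nabla f_j(x)\\ \big(-f_i(x)\big)_{1\le i\le\ell}\\ \big(y_j^--f_j(x)\big)_{j>\ell}\end{bmatrix}.\tag{1-1}$$

A zero $(x,y)$ of $F$ is a *stationary point*, and its first component is a *stationary solution*.

Let $B_\delta(x)$ be the closed ball in the maximum norm. Let $\mathrm{norm}(g,U)$ be the $C^2$ norm of $g$ on $U$. A stationary solution $x^*$ is *strongly stable* (s-stable) if there is a $\delta^*>0$ with the following property. For each $\delta\in(0,\delta^*]$ and each $C^2$ map $g$ with $\mathrm{norm}(g,B_{\delta^*}(x^*))$ small enough, P1$(f+g)$ has exactly one stationary solution in $B_{\delta^*}(x^*)$, and it lies in $B_\delta(x^*)$.

Fix a stationary point $z^*=(x^*,y^*)$. Call an inequality constraint *degenerate* if $y_j^*=0$, that is, if it is active with zero multiplier. Let $k$ be the number of degenerate constraints. The directional derivative
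$$F'(h)=\lim_{s\downarrow0}F(z^*+sh)/s$$
has $2^k$ linear pieces. When the active gradients are independent, Theorem 3.3 and Corollary 4.3 of [5] show that $x^*$ is s-stable if and only if the determinants of these pieces have one nonzero sign. We assume much less.

**Condition 1.1.** $F'(h)\ne0$ for every $h\neq0$.

This holds if the $2^k$ determinants are nonzero, whatever their signs. A perturbed program may then have $2^k$ stationary solutions near $x^*$. Our question is how far a *well chosen* perturbation can reduce this number while making all the solutions s-stable. In the worst case the answer is
$$\beta_k=\binom{k-1}{\lfloor (k-1)/2\rfloor}\sim\frac{2^k}{\sqrt{2\pi k}}.$$
The first values are $1,1,2,3,6,10,20,35$. Throughout, $k\ge1$.

In Section 3 we prove an inequality for labelled polytopes and deduce the bound $\beta_k$ for piecewise linear maps. In Section 4 we transfer it to nonlinear programs satisfying Condition 1.1. We also prove the matching lower bound, against all small $C^2$ perturbations. Section 5 gives, for even $k\ge4$, a program of degree zero that nearly attains the bound against linear perturbations of the objective and constant perturbations of the constraints. In Section 6 we determine the maximum degree of a linear complementarity map.

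The degree of such maps was studied by Howe [2], Howe and Stone [3] and Morris [8]; see also Chapter 6 of Cottle, Pang and Stone [1]. The closest work is [8]. As we recall this literature, it contains matrices of absolute degree $\beta_k$ and the conjecture that $\beta_k$ is the maximum. Its upper bounds are constant multiples of $2^k$, the best being $3\cdot2^{k-4}$ for $k\ge4$. We know of no later improvement. These attributions are from memory, and no proof below depends on them.

We therefore claim no novelty for the extremal matrix of Section 4. The new result is that no matrix does worse, for any $k$. This holds even when the degree is replaced by a quantity at least as large, the least number of solutions over generic right-hand sides.

Two ideas are borrowed. Almost complementary edges come from Lemke [6]. The use of Stanley's hard Lefschetz theorem [9] to bound subcomplexes of the boundary of a polytope goes back to Kalai [4].

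## 2. PRELIMINARIES.

Write points of $R^N$ as $(\xi,\eta)\in R^{N-k}\times R^k$. A *PL map of order $k$* is a map $\Phi:R^N\to R^N$ of the form
$$\Phi(\xi,\eta)=W\xi+U\eta^++V\eta^-,$$
where $W,U,V$ are matrices. It is linear on each of the $2^k$ sectors determined by the signs of $\eta$. The map $F'$ is of this form, with $\eta$ the increments of the degenerate $y_j$.

A value $p$ is *regular* if each of its preimages lies in the interior of a sector on which $\Phi$ is nonsingular. A value without preimages is regular. If $\Phi^{-1}(0)=\{0\}$, then $\Phi$ is proper. Its degree is then the sum of the signs of the Jacobian determinants over the preimages of any regular value.

**Lemma 2.1** (Kojima). *Let $z=(x,y)$ be a stationary point of* P1$(f)$.

*(a) If $y_j\ne0$ for all $j>\ell$ and the Jacobian matrix of $F$ at $z$ is nonsingular, then $x$ is s-stable.*

*(b) If $x$ is s-stable and the active gradients at $x$ are independent, then $F$ is one-to-one near $z$ and has local degree $\pm1$ there.*

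*Proof.* Part (a) is a case of Theorem 4.1 of [5]. Part (b) combines Corollary 4.3 with Lemmas 2.2 and 2.3 of [5]. Q.E.D.

For a real $k\times k$ matrix $M$ and $q\in R^k$, let
$$P(q)=\{(u,v)\in R^{2k}: u\ge0,\ v\ge0,\ v-Mu=q\}.$$
The linear complementarity problem LCP$(q,M)$ asks for a point of $P(q)$ with $u_jv_j=0$ for all $j$. Through $u=\eta^+$ and $v=-\eta^-$, its solutions correspond to the preimages of $-q$ under
$$\Phi_M(\eta)=M\eta^++\eta^-.$$
On the orthant where $\eta_j>0$ exactly for $j\in J$, the Jacobian determinant of $\Phi_M$ is $\det M_{JJ}$. The empty determinant is $1$.

Call $q$ *generic* if it lies in no proper subspace of $R^k$ spanned by columns of $[-M\ \ I]$. There are finitely many such subspaces.

**Lemma 2.2.** *Let $q$ be generic.*

*(a) The coordinates that vanish at any one point of $P(q)$ are linearly independent as functions on the space $\{v=Mu\}$. Thus $P(q)$ is empty or is a simple pointed polyhedron of dimension $k$.*

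*(b) The value $-q$ is regular for $\Phi_M$, and the number of solutions of* LCP$(q',M)$ *is constant for $q'$ near $q$.*

*Proof.* At a point of $P(q)$, the columns belonging to positive coordinates span a subspace containing $q$. Hence they span $R^k$.

A linear relation among the vanishing coordinates has a coefficient vector of the form $\pi^T[-M\ \ I]$, where $\pi$ is orthogonal to those columns. So $\pi=0$, which proves (a).

A solution has at most $k$ positive coordinates. Hence it has exactly $k$, and their columns are independent. This gives regularity. It also shows that the solutions correspond to the nonsingular complementary bases whose cones contain $q$. No generic vector lies on the boundary of such a cone, so the count is locally constant. Q.E.D.

The *face ring* $R[\Delta]$ of a simplicial complex $\Delta$ is the real polynomial ring with one variable for each vertex, modulo the monomials whose supports are not faces. The remaining monomials form a basis. Subscripts on graded rings denote homogeneous components.

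**Lemma 2.3** (hard Lefschetz theorem). *Let $\Delta$ be the boundary complex of a simplicial polytope of dimension $d\geq 1$. There are linear forms $\theta_1,\dots,\theta_d,\omega$ such that $A=R[\Delta]/(\theta_1,\dots,\theta_d)$ vanishes in degrees above $d$, and multiplication by $\omega^{d-2j}$ maps $A_j$ bijectively onto $A_{d-j}$ for $0\le j\le d/2$.*

*Proof.* See Stanley [9] or McMullen [7].

## 3. LABELLED POLYTOPES AND PL MAPS.

**Theorem 3.1.** *Let $\Pi$ be a simple polytope of dimension $k-1\ge1$. Give each facet a label from $\{1,\dots,k\}$, using each label at most twice. Call a vertex colorful if the $k-1$ facets through it have distinct labels. Then $\Pi$ has at most $k\beta_k$ colorful vertices.*

*Proof.* Put $d=k-1$. Let $\Delta$ be the boundary complex of the dual polytope, so that the vertices of $\Delta$ are the facets of $\Pi$. Let
$$S=R[X_1,\dots,X_k,Y_1,\dots,Y_k].$$
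Assign $X_j$ and $Y_j$ to the facets with label $j$, and send any unassigned variable to zero. This presents $R[\Delta]$ as a quotient of $S$.

Let $\Gamma\subset\Delta$ consist of the faces with distinct labels. Then
$$R[\Gamma]=R[\Delta]/(X_1Y_1,\dots,X_kY_k).$$
The number $\varphi$ of colorful vertices is the number of $d$-element faces of $\Gamma$.

*Choice of linear forms.* For a $k$-tuple $(\theta_1,\dots,\theta_d,\omega)$ of linear forms in $S$, put
$$A=R[\Delta]/(\theta_1,\dots,\theta_d),\qquad C=S/(X_1Y_1,\dots,X_kY_k,\theta_1,\dots,\theta_d,\omega).$$
We require
$$A_{d+1}=0,\qquad \omega^{d-2j}A_j=A_{d-j}\quad(0\le j\le d/2),\tag{3-1}$$
$$\dim C_j\le\binom kj\quad(0\le j\le d).\tag{3-2}$$

Each requirement is a lower bound on the rank of a linear map between fixed finite-dimensional spaces, with entries polynomial in the tuple. For example, the second part of (3-1) says that
$$(a,b_1,\dots,b_d)\mapsto\omega^{d-2j}a+\sum_i\theta_ib_i$$
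maps $R[\Delta]_j\oplus (R[\Delta]_{d-j-1})^d$ onto $R[\Delta]_{d-j}$. So (3-1) and (3-2) each define a Zariski open set of tuples.

The first set is nonempty by Lemma 2.3. The second contains $(X_1-Y_1,\dots,X_k-Y_k)$, for which $C\cong R[X_1,\dots,X_k]/(X_1^2,\dots,X_k^2)$. Two nonempty Zariski open subsets of a real vector space intersect. Fix a tuple in both.

*An upper bound on a dimension.* Let
$$B=R[\Gamma]/(\theta_1,\dots,\theta_d).$$
The ring $B/\omega B$ is a quotient of $C$. By (3-2), $\dim B_j\le\dim B_{j-1}+\binom kj$, and hence
$$\dim B_j\le\sum_{i=0}^j\binom ki\qquad(0\le j\le d).$$
The ring $B$ is a quotient of $A$. By (3-1), it vanishes above degree $d$, and $\dim B_{d-j}\le\dim B_j$ for $j\le d/2$. Therefore
$$\dim B\le\sum_{j=0}^d\ \sum_{i=0}^{\min\{j,d-j\}}\binom ki=\sum_{i=0}^{\lfloor d/2\rfloor}(k-2i)\binom ki=k\beta_k.\tag{3-3}$$
The last sum telescopes, because
$$(k-2i)\binom ki=k\left[\binom{k-1}{i}-\binom{k-1}{i-1}\right].$$

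*Comparison with $\varphi$.* Lift a homogeneous basis of $B$ to $R[\Gamma]$. By induction on the degree, these elements generate $R[\Gamma]$ as a module over the polynomials in $\theta_1,\dots,\theta_d$. Each $d$-element face of $\Gamma$ is the support of $\binom{s-1}{d-1}$ monomials of degree $s$. Thus, for $s\ge d$,
$$\varphi\binom{s-1}{d-1}\le\dim R[\Gamma]_s\le(\dim B)\binom{s+d-1}{d-1}.$$
Letting $s\to\infty$ gives $\varphi\le\dim B$. Now apply (3-3). Q.E.D.

**Theorem 3.2.** *For every real $k\times k$ matrix $M$, there is a nonempty open set of generic vectors $q$ for which* LCP$(q,M)$ *has at most $\beta_k$ solutions.*

*Proof.* By Lemma 2.2(b), one such generic vector suffices. Start from any generic $q$. If $P=P(q)$ is empty, we are done.

Otherwise, by Lemma 2.2(a), exactly $k-1$ coordinates vanish on the relative interior of each edge of $P$. Say that the edge has *type $i$* if these consist of one coordinate from each pair $(u_j,v_j)$ with $j\ne i$. Let $N_i$ be the number of unbounded edges of type $i$. We claim that
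$$N_1+\dots+N_k\le k\beta_k.\tag{3-4}$$

Choose $T$ greater than the value of $\sum_j u_j$ at every vertex of $P$. If $P$ is bounded, (3-4) is trivial. It is also trivial if $k=1$, since $P$ then has only one edge. In the remaining case put
$$\Pi=P\cap\Big\{\sum_j u_j=T\Big\}.$$
This set is bounded, because $u\geq0$ and $u$ determines $v$.

The cutting hyperplane misses the bounded faces of $P$. On each unbounded face, $\sum_j u_j$ takes values both below and above $T$, so the hyperplane crosses that face transversally. Hence $\Pi$ is a simple polytope of dimension $k-1$, and its vertices correspond to the unbounded edges of $P$.

Each facet of $\Pi$ is given by exactly one of the equations $u_j=0$ or $v_j=0$. Label it $j$. The colorful vertices then correspond to the unbounded edges that have a type. Theorem 3.1 gives (3-4).

Fix $i$ with $N_i\le\beta_k$. With $e_i$ the $i$-th unit vector, put
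$$q_\tau=q+\tau(Me_i-e_i).$$
Since $q_0$ is generic, $q_\tau$ is generic for all but finitely many $\tau$.

Let $(u,v)$ solve LCP$(q_\tau,M)$ with $\tau>T$. Then $(\bar u,\bar v)=(u+\tau e_i,\ v+\tau e_i)$ belongs to $P$ and satisfies
$$\min\{\bar u_j,\bar v_j\}=0\quad(j\ne i),\qquad\min\{\bar u_i,\bar v_i\}=\tau.\tag{3-5}$$
At least $k-1$ of its coordinates vanish, and $\sum_j\bar u_j>T$. So it lies in the relative interior of an unbounded edge, which must have type $i$.

Along such an edge, $\bar u_i$ and $\bar v_i$ are nondecreasing affine functions. If one of them is constant, (3-5) has no solution on that edge for large $\tau$. If neither is constant, their minimum is strictly increasing, and (3-5) has at most one solution on that edge.

Thus LCP$(q_\tau,M)$ has at most $N_i\le\beta_k$ solutions for all large $\tau$. Q.E.D.

**Corollary 3.3.** *Every PL map $\Phi$ of order $k$ has a regular value with at most $\beta_k$ preimages. If $\Phi^{-1}(0)=\{0\}$, then $|\deg\Phi|\le\beta_k$.*

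*Proof.* If every piece is singular, take a value outside the image. Otherwise, reverse the signs of some $\eta_j$ so that the piece on $\{\eta\le0\}$ is nonsingular. After composing with the inverse of that piece, the map has the form
$$(\xi,\eta)\mapsto\big(\xi+L\eta^+,\ \Phi_M(\eta)\big)$$
for some matrices $L$ and $M$. Take the value $(0,-q)$, with $q$ from Theorem 3.2. The degree, when defined, is a sum of at most $\beta_k$ signs. Q.E.D.

## 4. MAIN RESULTS.

We first show that Condition 1.1 controls the multipliers, so that no separate constraint qualification is needed.

**Lemma 4.1.** *Let the stationary point $z^*$ satisfy Condition 1.1.*

*(a) There are $\gamma,\delta_1>0$ such that $\|F(z^*+h)\|\ge\gamma\|h\|$ whenever $\|h\|\le\delta_1$.*

*(b) If $x^\nu\to x^*$ and $F(x^\nu,y^\nu)\to0$, then $y^\nu\to y^*$.*

*Proof.* Write $h=(\xi,\eta)$, where $\eta$ collects the degenerate $y_j$. For small $h$,
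$$F(z^*+h)=\Psi(\xi,\eta^+,\eta^-)\tag{4-1}$$
with $\Psi$ of class $C^1$. Thus $F(z^*+h)=F'(h)+o(\|h\|)$. Since $F'$ is continuous and positively homogeneous, (a) follows.

For (b), put $\lambda(y)=(y_1,\dots,y_\ell,y_{\ell+1}^+,\dots,y_m^+)$. The set
$$\Lambda=\{\lambda(y):F(x^*,y)=0\}$$
is the usual convex polyhedron of Kuhn-Tucker multipliers at $x^*$. On it, $y$ is recovered by $y_j=\lambda_j+f_j(x^*)$. By (a), $\lambda(y^*)$ is isolated in $\Lambda$. Hence it is the only point of $\Lambda$.

If constraint $j$ is inactive at $x^*$, then $\lambda_j(y^\nu)=0$ for large $\nu$. Suppose that $\|\lambda(y^\nu)\|\to\infty$ along a subsequence. Divide the first block of (1-1) by this norm and pass to a limit. The result is a nonzero recession direction of $\Lambda$, which is impossible.

So $\lambda(y^\nu)$ is bounded. For $j>\ell$ the numbers $(y_j^\nu)^-$ converge to $f_j(x^*)$, so $y^\nu$ is bounded too. Each of its limit points $y$ satisfies $F(x^*,y)=0$, and therefore equals $y^*$. Q.E.D.

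**Theorem 4.2.** *Let $z^*=(x^*,y^*)$ be a stationary point of* P1$(f)$ *with $k$ degenerate constraints, and assume Condition 1.1. Then there are a $\delta>0$ and a map $g$, with $g_0$ linear and $g_1,\dots,g_m$ constant, such that for all sufficiently small $s>0$:*

*(a)* P1$(f+sg)$ *has at most $\beta_k$ stationary solutions in $B_\delta(x^*)$;*

*(b) each of them is s-stable.*

*The local degree of $F$ at $z^*$ has absolute value at most $\beta_k$.*

*Proof.* By Corollary 3.3, $F'$ has a regular value $p=(c,b)\in R^n\times R^m$ with preimages $h^1,\dots,h^r$, where $0\le r\le\beta_k$. Put $g_0(x)=-c^Tx$ and $g_i(x)=b_i$. The stationary points of P1$(f+sg)$ are the solutions of
$$F(z)=sp.\tag{4-2}$$
By Lemma 4.1(b), there is a $\delta>0$ such that, for small $s$, every solution of (4-2) with $x\in B_\delta(x^*)$ lies in $B_{\delta_1}(z^*)$.

Put $F_s(h)=F(z^*+sh)/s$. By (4-1), $F_s\to F'$ uniformly on bounded sets as $s\downarrow0$. The convergence is $C^1$ on compact subsets of the open sectors.

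Choose disjoint small closed balls about the points $h^a$, each inside an open sector. On each ball $F'$ is a nonsingular linear map. So for small $s$, the equation $F_s(h)=p$ has exactly one solution in each ball, and the Jacobian matrix there is nonsingular.

By Lemma 4.1(a), any solution $z^*+sh\in B_{\delta_1}(z^*)$ of (4-2) has $\|h\|\le\|p\|/\gamma$. Uniform convergence forces $h$ into one of the chosen balls when $s$ is small. Thus (4-2) has exactly $r$ solutions in $B_{\delta_1}(z^*)$. This proves (a), and Lemma 2.1(a) gives (b).

The local degree of $F$ is the sum of the $r$ Jacobian signs. Q.E.D.

We turn to the lower bound. Let $a_1,\dots,a_k>0$ and write $a(J)=\sum_{j\in J}a_j$. Assume that $a(J)\ne1$ for every $J\subset\{1,\dots,k\}$. With $e=(1,\dots,1)^T$, put
$$Q=ee^T-\mathrm{diag}(1/a_1,\dots,1/a_k),$$
and consider

$$\text{QP}(a)\qquad\text{minimize }\tfrac12x^TQx\quad\text{subject to}\quad -x_j\le0\ \ (1\le j\le k).$$

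The origin is a stationary point with $k$ degenerate constraints and independent active gradients. Here
$$F(x,y)=(Qx-y^+,\ y^-+x).$$
With $u=-y^-$ and $v=y^+$, the equation $F(x,y)=(c,b)$ becomes LCP$(Qb-c,\,Q)$. On the sector where $y_j<0$ exactly for $j\in J$, the Jacobian determinant of $F$ is
$$\det Q_{JJ}=(-1)^{|J|}\,\frac{1-a(J)}{\prod_{j\in J}a_j}\ne0.\tag{4-3}$$
Hence Condition 1.1 holds, and $\deg F=\deg\Phi_Q$.

Call a set $J$ with $i\notin J$ a *swing for $i$* if $a(J)<1<a(J)+a_i$.

**Lemma 4.3.** *Let $-q$ be a regular value of $\Phi_Q$, and let $q_i$ be a smallest coordinate of $q$. Then* LCP$(q,Q)$ *has at least as many solutions as there are swings for $i$, and*
$$\deg\Phi_Q=\sum_{J\text{ a swing for }i}(-1)^{|J|}=\sum_{J:\,a(J)<1}(-1)^{|J|}.\tag{4-4}$$
*Formula (4-4) holds for every index $i$.*

*Proof.* Put $\sigma=e^Tu+q_i$ and $t_j=q_j-q_i\ge0$. The equation $v=Qu+q$ reads
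$$u_j/a_j+v_j=\sigma+t_j\qquad(1\le j\le k).$$
So a solution is described by a number $\sigma\ge0$ and a set $J$, with
$$u_j=a_j(\sigma+t_j),\ v_j=0\quad(j\in J),\qquad u_j=0,\ v_j=\sigma+t_j\quad(j\notin J).$$
The definition of $\sigma$ becomes
$$\sigma\,(1-a(J))=\rho(J),\qquad\text{where }\rho(J)=q_i+\sum_{j\in J}a_jt_j.$$

If some $\rho(J)$ were zero, then $\sigma=0$ would give a solution with $u_i=v_i=0$, contrary to regularity. Therefore the solutions correspond bijectively to the sets $J$ with $\rho(J)(1-a(J))>0$.

Pair each $J$ not containing $i$ with $J\cup\{i\}$. Since $t_i=0$, the two sets have the same value of $\rho$.

- If $J$ is a swing, exactly one of the two gives a solution. By (4-3), its sign is $(-1)^{|J|}$ in either case.
- If $J$ is not a swing, either neither gives a solution, or both do and their signs are opposite.

This proves the count and the first equality in (4-4). The same pairing proves the second equality for every $i$, and the last sum does not depend on $i$. Q.E.D.

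**Theorem 4.4.** *Let $r=\lfloor(k-1)/2\rfloor$, and let* P1$(f)$ *be* QP$(a)$ *with every $a_j=1/(r+\frac12)$. Then $\deg F=(-1)^r\beta_k$. For each $\delta>0$ there is an $\alpha>0$ with the following property. If $g$ is any $C^2$ map with $\mathrm{norm}(g,B_\delta(0))\le\alpha$, and all stationary solutions of* P1$(f+g)$ *in $B_\delta(0)$ are s-stable, then there are at least $\beta_k$ of them.*

*Proof.* The swings for $i$ are the $r$-element sets not containing $i$. So (4-4) gives the degree.

Let $\tilde F$ be the map (1-1) for $f+g$, and let $\Omega$ be the closed ball of radius $\delta$ about the origin of $R^{2k}$. For small $\alpha$, the map $\tilde F$ is uniformly close to $F$ on $\Omega$. Hence it has no zero on the boundary of $\Omega$, and its degree on $\Omega$ is $(-1)^r\beta_k$.

For small $\alpha$ the perturbed constraint gradients are also independent throughout $B_\delta(0)$. So distinct zeros of $\tilde F$ in $\Omega$ have distinct $x$-components.

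By Lemma 2.1(b), each zero is isolated and has local degree $\pm1$. The local degrees add up to $(-1)^r\beta_k$. There are thus at least $\beta_k$ zeros. Q.E.D.

Theorems 4.2 and 4.4 together give:

**Corollary 4.5.** *For every $k\geq1$, the number $\beta_k$ in Theorem 4.2 is the smallest possible. This remains true if arbitrary small $C^2$ perturbations are allowed and attention is restricted to quadratic programs with independent active gradients and $2^k$ nonzero determinants.*

## 5. AN EXAMPLE OF DEGREE ZERO.

The existence argument of [5] rests on a nonzero degree, and so does Theorem 4.4. The next example shows that the degree can vanish while the splitting is almost maximal. We recall the phenomenon of a degree zero problem solvable for every right-hand side from Howe [2].

**Theorem 5.1.** *Let $k=2r\ge4$. In* QP$(a)$*, take $a_1=2/(r+\frac12)$ and $a_j=1/(r+\frac12)$ for $j\ge2$. Then $\deg F=0$, but every regular value of $F$ has at least $\frac{k-2}{k-1}\beta_k$ preimages.*

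*Proof.* For $i\ge2$ there are two kinds of swings:

- $\binom{2r-2}{r}$ sets of size $r$ that omit the index $1$;
- $\binom{2r-2}{r-2}$ sets of size $r-1$ that contain it.

The two numbers are equal, so (4-4) gives degree zero. Their sum is
$$2\binom{2r-2}{r}=\frac{2r-2}{2r-1}\binom{2r-1}{r}=\frac{k-2}{k-1}\,\beta_k.$$
For $i=1$, the swings are the sets of size $r-1$ or $r$ that omit $1$. There are $2\beta_k$ of these. Lemma 4.3 now gives the bound, whichever coordinate of $q$ is smallest. Q.E.D.

## 6. AN APPLICATION TO THE LINEAR COMPLEMENTARITY PROBLEM.

A square matrix $M$ is an *$R_0$-matrix* if $\Phi_M^{-1}(0)=\{0\}$. Its degree is defined as $\deg\Phi_M$.

**Theorem 6.1.** *The absolute values of the degrees of real $k\times k$ $R_0$-matrices are exactly the integers $0,1,\dots,\beta_k$. Each is attained by a symmetric matrix with nonzero principal minors.*

*Proof.* Corollary 3.3 gives the upper bound.

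For attainment, perturb the weights of Theorem 4.4 slightly. We can make all the sums $a(J)$ distinct without changing the family $\{J:a(J)<1\}$. Now replace $a$ by $ta$, and let $t$ decrease from $1$ toward $0$.

The remaining sets enter the family $\{J:ta(J)<1\}$ one at a time. By (4-4), each entry changes the degree by one. The degree starts at $\pm\beta_k$ and ends at $\sum_J(-1)^{|J|}=0$. So every intermediate absolute value occurs at some $t$ for which no $ta(J)$ equals $1$. By (4-3), the principal minors are then nonzero. Q.E.D.

## 7. CONCLUDING REMARKS.

Condition 1.1 cannot be weakened to the requirement that $z^*$ be isolated. For $r\ge2$, minimize
$$\mathrm{Re}\,(x_1+\sqrt{-1}\,x_2)^{r+1}+\sum_{j=3}^{k+2}x_j^2\qquad\text{subject to } x_3,\dots,x_{k+2}\ge0.$$
The map $F$ is the product of a planar map of degree $-r$ and $k$ planar homeomorphisms. The argument of Theorem 4.4 forces at least $r$ solutions, and $r$ is independent of $k$.

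Theorem 4.2 concerns the best perturbation, and others can produce more solutions. If $a_1+\dots+a_k<1$ and $q=e$, the computation in Lemma 4.3 gives all $2^k$.

Theorem 5.1 covers linear perturbations of the objective and constant perturbations of the constraints. We have not proved it for general $C^2$ perturbations.
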